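\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\XX}{\mathcal X}
\newcommand{\UU}{\mathcal U}
\newcommand{\DD}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\BB}{\mathcal B}
\newcommand{\Fix}{\mathrm{Fix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Var}{Var}

\title{Implicit Regularization of Stochastic Gradient Dynamics\\ in Linear Neural Networks with Arbitrary Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

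\begin{abstract}
\noindent
A two-layer linear network trained from a small initialization is expected to solve a sequence of reduced-rank regressions. Existing proofs need commuting or nearly isotropic data. We prove this behavior for minibatch stochastic gradient descent without any relation between the input covariance and the input-output covariance. We assume instead that the sampling noise is non-degenerate and that the reduced-rank solutions are unique. The initialization need not be aligned with the data, the step size may stay fixed, and all transition times are explicit. For an initialization of size $e^{-\delta}$ and a fixed step size, the conclusion holds on all such data exactly when the batch size $b$ satisfies $\log\delta\ll b\le e^{o(\delta)}$. In particular it can fail for exact gradients, even when the covariances commute.
\end{abstract}

\section{Introduction}

An optimizer regularizes a model through the points that it visits, as well as through the minimizer that it finally selects. Linear networks are a natural place to make this precise, because their training is non-convex while the candidate regularized solutions are known in closed form.

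We take up the least-squares problem of \citet{gidel}. They showed that, after rescaling time by the logarithm of the initialization scale, discrete gradient descent on a two-layer linear network learns one component at a time. They related the resulting plateaus to reduced-rank regression. Their discrete result (Thm.~3 and Cor.~3 there) has three restrictions: $\Sigma_x$ must commute with $\Sigma_{xy}\Sigma_{xy}^\top$, the initialization must share their eigenvectors, and the step size must be below the relative eigen-gaps. The first two reduce the problem to scalar recursions. They also name stochastic gradient descent (SGD) among the ingredients of training that their analysis omits.

We show that all three restrictions disappear once gradients are computed on minibatches. Our contributions are as follows.
\begin{itemize}
\item For arbitrary covariances, SGD visits the \emph{globally optimal} reduced-rank solutions in order of rank, at times given by a triangular linear system (Theorem~\ref{thm:main}). This covers a fixed step size with growing batches, and single-sample SGD with a small step size. It holds at every width and, except in the square full-rank case, from every initial direction.
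\item For a fixed step size, our range of batch sizes cannot be enlarged at either end (Theorem~\ref{thm:sharp}). With too little noise the dynamics can stop on a low-rank matrix that solves no reduced-rank regression. Thus no theorem of this generality holds for exact gradients.
\end{itemize}

\subsection{Related Work}

Sequential learning in linear networks was derived by \citet{saxe} for whitened inputs and aligned weights. We regard \citet{gidel} as the closest work, and we use their model and their time rescaling. Their continuous-time result tolerates a commutation error, but that error must vanish faster than any power of the initialization scale.

Later work removed the alignment of the initialization for isotropic problems. \citet{jiang} treat gradient descent with $\Sigma_x=I$ and a gap-dependent step size. \citet{jin23} treat symmetric matrix sensing under a restricted isometry condition. \citet{min} and \citet{martin} use closed-form solutions of the flow, for matrix factorization and for whitened inputs respectively. For general losses, \citet{li} and \citet{jacot} analyze the first escape from the origin; the later phases are obtained under further assumptions on the trajectory, or conjectured. Our assumptions can be checked on the data by linear algebra.

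For non-commuting covariances, \citet{kunin} conjecture that gradient flow visits the reduced-rank solutions, and they propose transition times. Formula~\eqref{eq:T} below with $\rho(\sigma)=\sigma$ is theirs. We prove that their prediction describes SGD, and we give its correction for a finite step size. We do not claim it for gradient flow.

\citet{corlouer} study a diffusion model of SGD in the saddle-to-saddle regime with whitened inputs and aligned, balanced weights. In that setting the noise leaves the order of learning unchanged. We find that it can change the order when the inputs are anisotropic.

Several tools are borrowed. The critical points go back to \citet{baldi}. Small noise near saddles was studied by \citet{pemantle} and, on logarithmic time scales, by \citet{bakhtin}. We use pseudo-orbits as in stochastic approximation \citep{benaim}, and the two-trajectory coupling of \citet{jin17}. That SGD noise pulls the imbalance between layers toward an equilibrium was observed by \citet{ziyin}. Exterior powers are standard in the theory of Lyapunov exponents, and Lemma~\ref{lem:class} adapts the eigenvector test for controllability of \citet{hautus}.

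\section{A Two-Layer Linear Model}

Let $(x,y)\in\R^d\times\R^p$ be a random pair, for instance a uniform draw from a training set. Put $\Sigma_x=\E xx^\top$ and $\Sigma_{xy}=\E xy^\top$. The network has weights $W_1\in\R^{d\times h}$ and $W_2\in\R^{h\times p}$, and its loss is $\ell(W_1W_2)$, where
\[
\ell(W)=\tfrac12\E|y-W^\top x|^2 .
\]
We write $\|\cdot\|$ for the Frobenius norm, $\sigma_i(\cdot)$ for the $i$th largest singular value, and $[k]=\{1,\dots,k\}$.

\begin{assumption}[Non-degenerate noise]\label{as:noise}
There are $\beta,\nu>0$ such that $|x|,|y|\le\beta$ almost surely and
\[
\Var\big(x^\top Qy-x^\top Q'x\big)\ge\nu\|Q\|^2\qquad\text{for all }Q\in\R^{d\times p},\ Q'\in\R^{d\times d}.
\]
\end{assumption}

Such a $\nu$ exists exactly when the data satisfy no identity $x^\top Qy=x^\top Q'x+\text{const}$ with $Q\neq0$. Taking $Q$ of rank one and $Q'=0$ gives $\Sigma_x\succeq(\nu/\beta^2)I$. The assumption holds in the following cases.
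\begin{itemize}
\item \textbf{Noisy targets:} bounded data with $\Sigma_x\succ0$ and $\mathrm{Cov}(y\mid x)\succeq cI$, $c>0$, by conditioning on $x$. Every pair $(\Sigma_x,\Sigma_{xy})$ with $\Sigma_x\succ0$ arises in this way.
\item \textbf{Finite training sets:} Lebesgue-almost every set of $n>dp+d(d+1)/2$ points, since the monomials involved are linearly independent.
\item \textbf{Classification:} finite training sets with one-hot labels, if the inputs of each class lie on no quadric.
\end{itemize}
It fails for exactly linear targets, such as a noiseless autoencoder.

\begin{assumption}[Unique reduced-rank solutions]\label{as:simple}
The positive eigenvalues $\mu_1>\dots>\mu_r$ of $M=\Sigma_{xy}^\top\Sigma_x^{-1}\Sigma_{xy}$ are simple, where $r=\rank\Sigma_{xy}\ge1$.
\end{assumption}

Let $v_1,\dots,v_r$ be corresponding unit eigenvectors. For $S\subset[r]$ and $0\le k\le r$, set
\[
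P_S=\sum_{i\in S}v_iv_i^\top,\qquad W_S=\Sigma_x^{-1}\Sigma_{xy}P_S,\qquad W^{k,*}=W_{[k]},\qquad R_k=\Sigma_{xy}(I-P_{[k]}).
\]
By the Eckart--Young theorem, $W^{k,*}$ is the unique minimizer of $\ell$ among matrices of rank at most $k$ \citep{izenman}. The residual $R_k=-\nabla\ell(W^{k,*})$ has rank $r-k$.

\section{Stochastic Gradient Dynamics as a Regularizer}

At step $t$, draw $b$ fresh independent copies $(x_{t,i},y_{t,i})$ of $(x,y)$. For a training set this is sampling with replacement. With $W^{(t)}=W_1^{(t)}W_2^{(t)}$, the update is
\[
W_1^{(t+1)}=W_1^{(t)}+\eta\,G_tW_2^{(t)\top},\qquad
W_2^{(t+1)}=W_2^{(t)}+\eta\,W_1^{(t)\top}G_t,
\]
where $G_t=\frac1b\sum_{i=1}^b x_{t,i}(y_{t,i}-W^{(t)\top}x_{t,i})^\top$. We stack the weights and initialize along a fixed direction $\bar Z\ne0$:
\[
Z_t=\begin{pmatrix}W_1^{(t)}\\ W_2^{(t)\top}\end{pmatrix},\qquad
Z_0=e^{-\delta}\bar Z,\qquad \bar Z=\begin{pmatrix}\bar W_1\\ \bar W_2^\top\end{pmatrix},\qquad K=\min(r,\rank\bar Z).
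\]
The parameters $\eta$ and $b$ may depend on $\delta$, and we assume $\eta\to\eta_\infty\ge0$ as $\delta\to\infty$.

\subsection{Sequential learning of reduced-rank solutions}

\paragraph{Transition times.}
Let $\rho(\sigma)=\log(1+\eta_\infty\sigma)/\eta_\infty$, with $\rho(\sigma)=\sigma$ if $\eta_\infty=0$. Set $T_0=0$ and $T_{K+1}=\infty$, and define $T_1,\dots,T_K$ by
\begin{equation}\label{eq:T}
\sum_{k=0}^{j-1}(T_{k+1}-T_k)\,\rho\big(\sigma_{j-k}(R_k)\big)=1,\qquad 1\le j\le K .
\end{equation}
Subtracting consecutive equations shows by induction that $T_j\ge T_{j-1}$. The inequality is strict if $j=1$ or $\sigma_{j-1}(\Sigma_{xy})>\sigma_j(\Sigma_{xy})$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:noise} and~\ref{as:simple}, there is $\eta_0>0$, depending only on $\beta$ and $\nu$, with the following property. Suppose that $\eta\le\eta_0$ and that $\theta=\eta/b$ satisfies
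\begin{equation}\label{eq:window}
\theta\log\delta\to0\qquad\text{and}\qquad \frac{\log(1/\theta)}{\delta}\to0 .
\end{equation}
In the case $K=d=p$, suppose also that $\eta_\infty>0$ and that $U^\top\bar W_1+V^\top\bar W_2^\top$ has rank $d$, where $\Sigma_{xy}=UDV^\top$ is an SVD. Then, for every $0\le k\le K$ and every compact interval $I\subset(T_k,T_{k+1})$,
\begin{equation}\label{eq:conv}
\sup_{s\in I}\big\|W^{(\lfloor s\delta/\eta\rfloor)}-W^{k,*}\big\|\xrightarrow[\delta\to\infty]{}0\qquad\text{in probability.}
\end{equation}
\end{theorem}

For example, one can keep $\eta$ fixed and take $b=\lceil\log^2\delta\rceil$, or take $b=1$ and $\eta=1/\log^2\delta$. The rank condition in the square case holds for almost every $\bar Z$. The proof also gives the size of the components that have not yet been learned.

\begin{corollary}\label{cor:sv}
Under the same hypotheses, for all $s\ge0$ and $1\le j\le K$, in probability,
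\[
\frac1\delta\log\sigma_j\big(Z_{\lfloor s\delta/\eta\rfloor}\big)\to-1+\sum_{k<j}\rho\big(\sigma_{j-k}(R_k)\big)\,\big|[0,s]\cap[T_k,T_{k+1}]\big| .
\]
\end{corollary}

\paragraph{The commuting case.}
Suppose that the $i$th left singular vector of $\Sigma_{xy}$, with singular value $\sigma_i$, is an eigenvector of $\Sigma_x$ with eigenvalue $\lambda_i$. If $\sigma_i^2/\lambda_i$ decreases with $i$, then \eqref{eq:T} gives $T_j=1/\rho(\sigma_j)$. Component $j$ is therefore learned after $(1+o(1))\,\delta/\log(1+\eta\sigma_j)$ steps. \citet{gidel} bracket this time between $\delta/(\eta\sigma_{j-1})$ and $\delta/(\eta\sigma_{j+1})$, and this bracketing is the source of their eigen-gap conditions.

\paragraph{Why general covariances are harder.}
Without commutativity, each transition moves the components already learned and rotates the small ones. A transition could end at a suboptimal $W_S$. It could also leave the small components in a position from which they grow too slowly. Noise should prevent both, but SGD noise is degenerate in weight space even under Assumption~\ref{as:noise}. It vanishes at the origin and cannot increase the rank of $Z_t$. Moreover, the learned components react to it, and their reaction may cancel its effect on the small ones.

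\begin{proof}[Proof sketch]
We follow $Z_t$ together with a $j$-dimensional subspace of its column space. This pair stays near the fixed points of a deterministic map for all but $O(1/\eta)$ steps. If the noise reaches an unstable direction of a fixed point, a coupling shows that the pair spends a negligible fraction of its time there. The main step is to classify the other fixed points. At each of them the product is some $W^{k,*}$, and $j$-dimensional volumes grow at rate $\sum_{i\le j-k}\rho(\sigma_i(R_k))$. Such a volume starts at $e^{-j\delta}$ and reaches order one when the $j$th component appears, which gives \eqref{eq:T}. The full proof is in Appendix~\ref{app:proofs}.
\end{proof}

\subsection{The range of batch sizes}

For fixed $\eta$, condition \eqref{eq:window} reads $\log\delta\ll b\le e^{o(\delta)}$.

\begin{theorem}\label{thm:sharp}
Let Assumptions~\ref{as:noise} and~\ref{as:simple} hold, and fix $\eta\le\eta_0$ and $c>0$.
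\begin{enumerate}
\item[(a)] If $b\le c\log\delta$, then \eqref{eq:conv} fails for every $k\ge1$ and every interval $I$ of positive length.
\item[(b)] Suppose that the top singular value $\sigma_1$ of $\Sigma_{xy}$ is simple, with singular vectors $u,v$. Suppose that $\Sigma_xu=\lambda u$, that $\sigma_1^2/\lambda<\mu_1$, and that $\bar W_1^\top u+\bar W_2v\ne0$. If $b\ge e^{c\delta}$, or if exact gradients are used, there is $\varepsilon>0$ such that, in probability,
\[
W^{(\lfloor s\delta/\eta\rfloor)}\to\frac{\sigma_1}{\lambda}uv^\top\ne W^{1,*}\qquad\text{for all }s\in(T_1,T_1+\varepsilon).
\]
\end{enumerate}
\end{theorem}

A schedule that violates \eqref{eq:window} has a subsequence with $b\le c\log\delta$ or $b\ge e^{c\delta}$. So, at a fixed step size, \eqref{eq:window} is necessary and sufficient for the conclusion of Theorem~\ref{thm:main} to hold on all admissible data. Part~(b) also shows that the identification of the plateaus with $W^{k,*}$ in \citet[Cor.~2]{gidel} requires $\sigma_i^2/\lambda_i$ to be ordered like $\sigma_i$.

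\section{A Worked Example}

Let $\epsilon_1,\dots,\epsilon_4$ be independent uniform signs, $x=(\sqrt8\,\epsilon_1,\epsilon_2)$ and $y=(x_1/4+\epsilon_3,\,x_2+\epsilon_4)$. This set of $16$ points satisfies both assumptions, with
\[
\Sigma_x=\diag(8,1),\quad\Sigma_{xy}=\diag(2,1),\quad W^{1,*}=\diag(0,1),\quad W^{2,*}=\diag(\tfrac14,1).
\]
Take $\bar W_1=\bar W_2=I$ and a small fixed $\eta$. With exact gradients the two coordinates decouple. The iterates jump to $\diag(\frac14,0)$ at rescaled time $1/\rho(2)\approx\frac12$, and to $W^{2,*}$ at time $1/\rho(1)\approx1$.

Under \eqref{eq:window}, SGD instead jumps to $\diag(0,1)$ at time $T_1=1/\rho(2)$, which lowers the loss twice as much. Since $R_1=\diag(2,0)$, it reaches $W^{2,*}$ at $T_2=(2-\rho(1)/\rho(2))/\rho(2)\approx\frac34$. A vanishing amount of noise thus changes both the intermediate solution and the total training time.

\section{Discussion}

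For a two-layer linear network with non-degenerate sampling noise, early stopping of SGD performs reduced-rank regression in the small-initialization limit, whatever the covariances are. Theorem~\ref{thm:main} does not contain the exact-gradient statement of \citet{gidel} as a special case, and it has other limits. It is asymptotic, and $\eta_0$ is not optimized and may be far below $1/\sigma_1$. It does not cover noiseless linear targets, or the case $K=d=p$ with a vanishing step size. Deeper networks have degenerate saddles, to which our linearization argument does not apply.

\begin{thebibliography}{99}\small
\bibitem[Bakhtin(2011)]{bakhtin} Y.~Bakhtin. Noisy heteroclinic networks. \emph{Probability Theory and Related Fields}, 2011.
\bibitem[Baldi and Hornik(1989)]{baldi} P.~Baldi and K.~Hornik. Neural networks and principal component analysis: Learning from examples without local minima. \emph{Neural Networks}, 1989.
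\bibitem[Bena\"im(1999)]{benaim} M.~Bena\"im. Dynamics of stochastic approximation algorithms. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
\bibitem[Corlouer et~al.(2026)]{corlouer} G.~Corlouer, A.~Semler, A.~Strang, and A.~Gietelink Oldenziel. Stochastic gradient descent in the saddle-to-saddle regime of deep linear networks. arXiv:2604.06366, 2026.
\bibitem[Gidel et~al.(2019)]{gidel} G.~Gidel, F.~Bach, and S.~Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. In \emph{NeurIPS}, 2019.
\bibitem[Hautus(1969)]{hautus} M.~L.~J. Hautus. Controllability and observability conditions of linear autonomous systems. \emph{Indagationes Mathematicae}, 1969.
\bibitem[Izenman(1975)]{izenman} A.~J. Izenman. Reduced-rank regression for the multivariate linear model. \emph{Journal of Multivariate Analysis}, 1975.
\bibitem[Jacot et~al.(2021)]{jacot} A.~Jacot, F.~Ged, B.~\c{S}im\c{s}ek, C.~Hongler, and F.~Gabriel. Saddle-to-saddle dynamics in deep linear networks: Small initialization training, symmetry, and sparsity. arXiv:2106.15933, 2021.
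\bibitem[Jiang et~al.(2022)]{jiang} L.~Jiang, Y.~Chen, and L.~Ding. Algorithmic regularization in model-free overparametrized asymmetric matrix factorization. arXiv:2203.02839, 2022.
\bibitem[Jin et~al.(2017)]{jin17} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan. How to escape saddle points efficiently. In \emph{ICML}, 2017.
\bibitem[Jin et~al.(2023)]{jin23} J.~Jin, Z.~Li, K.~Lyu, S.~S. Du, and J.~D. Lee. Understanding incremental learning of gradient descent: A fine-grained analysis of matrix sensing. In \emph{ICML}, 2023.
\bibitem[Kunin et~al.(2025)]{kunin} D.~Kunin, G.~L. Marchetti, F.~Chen, D.~Karkada, J.~B. Simon, M.~R. DeWeese, S.~Ganguli, and N.~Miolane. Alternating gradient flows: A theory of feature learning in two-layer neural networks. In \emph{NeurIPS}, 2025.
\bibitem[Li et~al.(2021)]{li} Z.~Li, Y.~Luo, and K.~Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. In \emph{ICLR}, 2021.
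\bibitem[Martin et~al.(2026)]{martin} S.~Martin, F.~Bach, and G.~Biroli. Silent alignment in two-layer linear networks: A high-dimensional perspective. arXiv:2610.29864, 2026.
\bibitem[Min and Vidal(2025)]{min} H.~Min and R.~Vidal. Understanding incremental learning with closed-form solution to gradient flow on overparameterized matrix factorization. arXiv:2508.20344, 2025.
\bibitem[Pemantle(1990)]{pemantle} R.~Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Annals of Probability}, 1990.
\bibitem[Pinelis(1994)]{pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 1994.
\bibitem[Saxe et~al.(2014)]{saxe} A.~M. Saxe, J.~L. McClelland, and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In \emph{ICLR}, 2014.
\bibitem[Ziyin et~al.(2024)]{ziyin} L.~Ziyin, M.~Wang, H.~Li, and L.~Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193, 2024.
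\end{thebibliography}

\appendix

\section{Critical Points of the Two-Layer Loss}

Write $Z=\binom AB$, $W=AB^\top$, $f(Z)=\ell(W)$ and $R=R(W)=\Sigma_{xy}-\Sigma_xW$. Set
\[
\HH(G)=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I_d&0\\0&-I_p\end{pmatrix},\qquad dW(\zeta)=\zeta_AB^\top+A\zeta_B^\top\quad\text{for }\zeta=\binom{\zeta_A}{\zeta_B}.
\]
Then $Z_{t+1}=(I+\eta\HH(G_t))Z_t$, and
\begin{equation}\label{eq:hess}
\nabla f(Z)=-\HH(R)Z,\qquad \nabla^2f(Z)\zeta=\HH(\Sigma_x\,dW(\zeta))Z-\HH(R)\zeta .
\end{equation}

\begin{lemma}\label{lem:crit}
At any width $h$, a critical point of $f$ has $W=W_S$ for some $S\subset[r]$. Its Hessian has exactly
$\sum_{i\in[r]\setminus S}\big(h-\#\{l\in S:l<i\}\big)$
negative eigenvalues. This number is zero only if $S=[r]$ or $S=[h]$.
\end{lemma}

\begin{proof}
Criticality means $RB=0$ and $R^\top A=0$. Let $P$ project orthogonally onto the row space of $W$. From $RW^\top=0$ we get $RP=0$, so $W=\Sigma_x^{-1}\Sigma_{xy}P$. Then $W^\top R=0$ reads $PM(I-P)=0$, so $P$ commutes with $M$. Finally $\col P=\col W^\top=P\col M\subset\col M$. Hence $P=P_S$.

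In what follows $i$ ranges over $[r]\setminus S$, and $c_i=\Sigma_{xy}v_i$. We have $R=\sum_ic_iv_i^\top$, $A^\top c_i=0$, $B^\top v_i=0$ and $c_i^\top\Sigma_x^{-1}c_l=\mu_i\mathbf 1_{i=l}$. Decompose
\[
\zeta_A=\zeta_A^0+\sum_i\Sigma_x^{-1}c_iy_i^\top,\qquad\zeta_B=\zeta_B^0+\sum_iv_iz_i^\top,\qquad c_i^\top\zeta^0_A=0,\quad v_i^\top\zeta_B^0=0,
\]
with $y_i,z_i\in\R^h$. These relations cancel all cross terms in the Hessian form $\|\Sigma_x^{1/2}dW(\zeta)\|^2-2\langle R,\zeta_A\zeta_B^\top\rangle$, which becomes
\[
\|\Sigma_x^{1/2}dW(\zeta^0)\|^2+\sum_i\big(\mu_i\,y_i^\top C_By_i+z_i^\top C_Az_i-2\mu_i\,y_i^\top z_i\big),\qquad C_A=A^\top\Sigma_xA,\quad C_B=B^\top B .
\]
The nonzero eigenvalues of $C_AC_B$ are those of $W^\top\Sigma_xW$, namely $\mu_l$ for $l\in S$. The $i$th form is therefore non-degenerate, since a kernel vector satisfies $z_i=C_By_i$ and $C_AC_By_i=\mu_iy_i$. So its index is unchanged if we replace $C_B$ by $C_B+\varepsilon I$ with $\varepsilon>0$ small. The Schur complement is then $C_A-\mu_i(C_B+\varepsilon I)^{-1}$. Its index is the number of eigenvalues of $C_A(C_B+\varepsilon I)$ below $\mu_i$, which is $h-\#\{l\in S:l<i\}$. The last claim follows from $|S|\le h$.
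\end{proof}

\section{Proofs of the Theorems}\label{app:proofs}

Multiplying $\bar Z$ on the right by an orthonormal basis of its row space changes neither $W^{(t)}$ nor the nonzero singular values of $Z_t$. We therefore assume that $\bar Z$ has full column rank $h$. Constants $c,C>0$ do not depend on $\delta,\eta,b$, and $o_P(1)$ means convergence to $0$ in probability. Until \S\ref{sec:sharp} we work under the hypotheses of Theorem~\ref{thm:main}. We fix a horizon $\bar s>T_K$ beyond $I$ and put $\bar t=\lfloor\bar s\delta/\eta\rfloor$.

We use the following inequality \citep[Thm.~3.5]{pinelis}. If $(M_i)$ is a martingale in a Hilbert space, with $M_0=0$ and increments bounded in norm by constants $c_i$, then
\begin{equation}\label{eq:pin}
\PP\Big(\max_i\|M_i\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_ic_i^2}\Big).
\end{equation}

\subsection{Control of the imbalance}\label{sec:imb}

In this subsection constants depend only on $\beta$ and $\nu$. If $f(Z)\le f(0)+1$, the bound $\Sigma_x\succeq(\nu/\beta^2)I$ gives $\|W\|\le\bar w:=2\beta\sqrt{(\beta^2+1)/\nu}$. Every batch then has $\|G\|\le\bar g:=\beta^2(1+\bar w)$. The noise $N=G-R$ is an average of $b$ independent bounded centered terms, and by Assumption~\ref{as:noise}
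\begin{equation}\label{eq:cov}
\E\|N\|^2\le\bar g^2/b,\qquad\E\langle N,Q\rangle^2\ge\nu\|Q\|^2/b\quad\text{for all }Q .
\end{equation}
Define
\[
\Delta=A^\top A-B^\top B,\qquad\varrho^2=\frac{2\bar w^2\bar g^2+1}{\nu},\qquad\KK=\{Z:f(Z)\le f(0)+1,\ \|\Delta\|\le3\varrho\}.
\]
Since $\|AA^\top\|^2+\|BB^\top\|^2=\|\Delta\|^2+2\|W\|^2$, the set $\KK$ is compact and $\|Z\|_{\rm op}\le C$ on it. We take $\eta_0\le1$ so small that $\eta_0\bar g\le\frac12$, that steps from $\KK$ have length at most $1$, and that $\eta_0\|\nabla^2f\|_{\rm op}\le\frac12$ within distance $1$ of $\KK$. Then $I+\eta\HH(G)\succ0$ on $\KK$, and an exact gradient step from $\KK$ lowers $f$ by at least $\frac\eta2\|\nabla f\|^2$.

\begin{lemma}\label{lem:drift}
Let $V=\|\Delta\|^2+(6\varrho+2)\eta f$. If $\eta_0$ and $c_1>0$ are small enough, one step $Z\mapsto Z_+$ from any $Z\in\KK$ with $\|\Delta\|\ge\varrho$ satisfies
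$\E\exp\big(c_1b\eta^{-2}(V(Z_+)-V(Z))\big)\le1$.
\end{lemma}

\begin{proof}
Let $Y=\HH(G)Z$. Then $\|Y\|\le C$ and $\|Y\|\le\|\nabla f\|+C\|N\|$. The terms of first order in $\eta$ cancel in the update of $\Delta$, so $\Delta_+=\Delta+\eta^2Y^\top JY$. Expanding gives
\[
q(G):=\langle\Delta,Y^\top JY\rangle=\|GW^\top\|^2+\|G^\top W\|^2-\|GBB^\top\|^2-\|G^\top AA^\top\|^2 .
\]
We have $q(R)\le3\varrho\|\nabla f\|^2$. Applying \eqref{eq:cov} column by column gives $\E q(N)\le(2\bar w^2\bar g^2-\nu\|\Delta\|^2)/b\le-1/b$. Also $\E q(G)=q(R)+\E q(N)$. Put $a^2=\|\nabla f\|^2+1/b$. Since $\E f(Z_+)-f(Z)\le-\eta\|\nabla f\|^2+C\eta^2a^2$,
\[
\E V(Z_+)-V(Z)\le-2\eta^2a^2+C\eta^3a^2\le-\eta^2a^2 .
\]

The gradient of $V(Z)+2\eta^2\langle\Delta,Y^\top JY\rangle+\eta^4\|Y^\top JY\|^2+(6\varrho+2)\eta(f(Z+\eta Y)-f(Z))$ with respect to $Y$ is $O(\eta^2(\|\nabla f\|+\|Y\|))$. So $V(Z_+)$ differs from its value at $N=0$ by at most $C\eta^2(\|\nabla f\|+\|N\|)\|N\|$. Hence $\Xi=c_1b\eta^{-2}(V(Z_+)-\E V(Z_+))$ obeys
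\[
|\Xi|\le Cc_1\big(\sqrt b\,\|\nabla f\|(1+\omega)+1+\omega^2\big),\qquad\omega=\sqrt b\,\|N\|,
\]
and $\omega$ is sub-Gaussian by \eqref{eq:pin}. For small $c_1$, Young's inequality yields $\E\,\Xi^2e^{|\Xi|}\le we^w$ with $w=Cc_1^2ba^2$. Thus $\E e^\Xi\le1+we^w\le e^{2w}$. The expectation in the lemma is at most $\exp((2Cc_1^2-c_1)ba^2)\le1$.
\end{proof}

\subsection{The extended dynamics}

Fix $1\le j\le K$. Let $\Gamma\in\R^{h\times j}$ be a standard Gaussian matrix independent of the batches. Write the exterior product of the columns of $Z_t\Gamma$ as $\mathrm{vol}_t\,\xi_t$, with $\mathrm{vol}_t\ge0$ and $\xi_t$ a unit decomposable vector of $\bigwedge^j\R^{d+p}$. (If the product vanishes, which cannot happen while the iterates stay in $\KK$, keep the previous $\xi_t$.) A decomposable $\xi$ represents a $j$-dimensional subspace $F(\xi)$. The \emph{extended state} is $X_t=(Z_t,\xi_t)$. Let $\XX$ be the compact set of pairs $(Z,\xi)$ with $Z\in\KK$ and $\xi$ unit decomposable.

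With $L=I+\eta\HH(G)$ and $\Lambda=\bigwedge^jL$, one step is
\[
(Z,\xi)\mapsto\big(LZ,\ |\xi|\,\Lambda\xi/|\Lambda\xi|\big)=:X+\eta\,\psi_\eta(X,G).
\]
This formula makes sense in a Euclidean neighborhood of $\XX$. The function $\psi$ is smooth in $(\eta,X,G)$, including at $\eta=0$, and $\psi_0$ is linear in $G$. We define a block length $m$, a duration $\tau=\lim m\eta$ and a deterministic map $\Phi$ as follows.
\begin{itemize}
\item If $\eta_\infty>0$, let $m=1$, $\tau=\eta_\infty$ and $\Phi(X)=X+\eta_\infty\psi_{\eta_\infty}(X,R(W))$.
\item If $\eta_\infty=0$, let $m=\lceil\tau/\eta\rceil$ and let $\Phi$ be the time-$\tau$ map of $\dot X=\psi_0(X,R(W))$. Here $\tau>0$ is so small that this flow, and $m$ steps with arbitrary batches, started near $\XX$, remain in a fixed compact set on which $\xi\neq0$.
\end{itemize}
Let $\chi(X)$ be the increment of $\log\mathrm{vol}$ under $\Phi$. It is continuous on $\XX$. Let $\Psi_t$ be the random map formed by steps $t,\dots,t+m-1$. Let $\hat\Sigma_l$ be the estimate of $\Sigma=(\Sigma_x,\Sigma_{xy})$ from batch $l$, and set
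\[
\mathrm{err}_t=\max_{i\le m}\ \eta\,\Big\|\sum_{l=t}^{t+i-1}(\hat\Sigma_l-\Sigma)\Big\|,\qquad u_\delta=\big(\theta\log(\delta/\theta)\big)^{1/4}\to0 .
\]

\begin{lemma}\label{lem:block}
We have $\PP(\max_{t\le2\bar t}\mathrm{err}_t>u_\delta)\to0$. If $\mathrm{err}_t\le u_\delta$, then $\Psi_t$ is within $o(1)$ of $\Phi$ in $C^1$ on a neighborhood of $\XX$, and its increment of $\log\mathrm{vol}$ is $\chi+o(1)$ on $\XX$. If $\eta_\infty=0$, the intermediate iterates are also within $o(1)$ of the flow. These $o(1)$ bounds are deterministic and uniform.
\end{lemma}

\begin{proof}
A block has $mb$ independent terms of norm at most $C\eta/b$, so \eqref{eq:pin} gives $\PP(\mathrm{err}_t>u)\le2e^{-cu^2/\theta}$. A union bound, with $\bar t\le\bar s\delta/\theta$ and $u_\delta^2/\theta=u_\delta^{-2}\log(\delta/\theta)$, proves the first claim.

For $\eta_\infty>0$ the rest follows from smoothness. For $\eta_\infty=0$, let $y_l$ collect the state, its Jacobian with respect to the starting point, and the accumulated increment of $\log\mathrm{vol}$. Since $\psi_0$ is linear in $G$,
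\[
y_{l+1}=y_l+\eta g_0(y_l)+\eta g_1(y_l)[\hat\Sigma_l-\Sigma]+O(\eta^2)
\]
with $g_0,g_1$ smooth and $y_l$ bounded. The coefficient $g_1(y_l)$ changes by $O(\eta)$ per step. Summation by parts therefore bounds every partial sum of the noise terms by $C\,\mathrm{err}_t$. By the discrete Gr\"onwall inequality, $y_l$ is within $C(\mathrm{err}_t+\eta)$ of the solution of $\dot y=g_0(y)$.
\end{proof}

\begin{lemma}\label{lem:pseudo}
Let $\mathcal C\subset\R^n$ be compact, and let $\phi:\mathcal C\to\R^n$ and $V:\R^n\to\R$ be continuous. Suppose that $V(\phi(z))<V(z)$ unless $\phi(z)=z$, and that $V$ takes finitely many values at fixed points. For each $\gamma>0$ there are $\varepsilon,n_0>0$ with the following property. Take a finite sequence with $|z_{i+1}-\phi(z_i)|\le\varepsilon$, whose terms, except possibly the last, lie in $\mathcal C$. Then $V(z_{i'})\le V(z_i)+\gamma$ for $i\le i'$, and at most $n_0$ terms are at distance $\ge\gamma$ from the fixed points.
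\end{lemma}

\begin{proof}
Choose $0<\kappa\le\gamma$ such that $V(\phi(z))\le V(z)-3\kappa$ at distance $\ge\gamma$ from the fixed points. Choose a finite grid of levels, of mesh less than $\kappa$, that spans $V(\mathcal C\cup\phi(\mathcal C))$ and avoids the values at fixed points. For each level $a$, compactness gives $\sup\{V(\phi(z)):z\in\mathcal C,\ V(z)\le a\}<a$. So, for small $\varepsilon$, the sequence $V(z_i)$ never crosses a level upward. This proves the first claim. For small $\varepsilon$, each far term other than the last is followed by a drop of at least $2\kappa$, which crosses a level. Each level is crossed at most once.
\end{proof}

Let $\Fix$ be the set of fixed points of $\Phi$ in $\XX$. If $Z$ is critical with product $W_S$, then $\Phi$ acts on $\xi$ as the power iteration of $\Lambda_S=\bigwedge^jL_S\succ0$. Here $H=\HH(R(W_S))$, and $L_S=I+\eta_\infty H$ if $\eta_\infty>0$, while $L_S=e^{\tau H}$ otherwise. Thus $(Z,\xi)\in\Fix$ exactly when $Z$ is critical and $F(\xi)$ is invariant under $H$. In that case
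\begin{equation}\label{eq:chi}
\chi(Z,\xi)=\tau\sum\rho(\varphi),\qquad\text{summed over the eigenvalues $\varphi$ of $H$ on $F(\xi)$.}
\end{equation}

\begin{lemma}\label{lem:good}
Let $\Omega$ be the event that $\mathrm{err}_t\le u_\delta$ and $Z_t\in\KK$ for all $t\le2\bar t$. For $\eta_0$ small enough in terms of $\beta,\nu$, we have $\PP(\Omega)\to1$. On $\Omega$, for times up to $2\bar t$:
\begin{enumerate}
\item[(P1)] $f(Z_{t'})\le f(Z_t)+o(1)$ uniformly over $t\le t'$;
\item[(P2)] for each $\gamma>0$ and all large $\delta$, at most $C_\gamma m$ times have $\mathrm{dist}(X_t,\Fix)\ge\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume $\max_t\mathrm{err}_t\le u_\delta$. Until the exit from $\KK$, Lemma~\ref{lem:pseudo} applies to the $Z_t$ in each residue class of $t$ modulo $m$, with the function $f$. Indeed $f$ has finitely many critical values by Lemma~\ref{lem:crit}. Together with the claim on intermediate iterates in Lemma~\ref{lem:block}, this gives (P1) up to and including the exit time.

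An exit can therefore occur only through $\|\Delta\|>3\varrho$, where the function $V$ of Lemma~\ref{lem:drift} exceeds $9\varrho^2$. One step after the last earlier time with $\|\Delta\|<\varrho$, we have $V\le(\varrho+C\eta^2)^2+C\eta\le4\varrho^2$. For each possible starting time of this excursion, Lemma~\ref{lem:drift} and optional stopping bound its probability by $\exp(-5c_1\varrho^2b/\eta^2)\le e^{-c/\theta}$. Since $(\delta/\theta)e^{-c/\theta}\to0$, we get $\PP(\Omega)\to1$.

For (P2), fix a residue class and a small $\gamma'$. By Lemma~\ref{lem:pseudo}, boundedly many of its $Z_t$ are at distance $\ge\gamma'$ from the critical points in $\KK$. Between these, $Z_t$ moves by $O(\gamma')+o(1)$ per block, so the product stays near a single $W_S$. On such a stretch $\xi_t$ follows the power iteration of $\Lambda_S$ with errors $O(\gamma')+o(1)$. For unit $\xi$ we have $|\Lambda_S\xi|^2\le|\Lambda_S^2\xi|$, with equality only at eigenvectors. Hence, for $\gamma'$ small in terms of $\gamma$, Lemma~\ref{lem:pseudo} applies on each stretch with the function $-|\Lambda_S\xi|$ and tolerance $\gamma/2$. Summing over stretches and residue classes gives (P2).
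\end{proof}

\subsection{Fixed points that the noise does not destabilize}

Let $X=(Z,\xi)\in\Fix$, $H=\HH(R)$, $F=F(\xi)$ and $\UU=\col Z\subset\ker H$. At $(X,R)$ put
\[
\LL_0=\partial_X\psi_{\eta_\infty},\qquad\BB=\partial_G\psi_{\eta_\infty},\qquad\LL(\zeta,w)=\LL_0(\zeta,w)-\BB\big(\Sigma_x\,dW(\zeta)\big).
\]
Then $D\Phi(X)$ equals $I+\eta_\infty\LL$ if $\eta_\infty>0$, and $e^{\tau\LL}$ otherwise. It is block triangular. The $Z$-block of $\LL$ is $-\nabla^2f(Z)$, and the $\xi$-block of $D\Phi(X)$ is $\Lambda_S/|\Lambda_S\xi|$.

The $\xi$-block has finitely many possible spectra. By Lemma~\ref{lem:crit}, the number of negative Hessian eigenvalues is constant on the compact set of critical points in $\KK$ with product $W_S$. By continuity those eigenvalues are bounded away from $0$. So there is $\lambda_*>1$ with
\begin{equation}\label{eq:gap}
\mathrm{spec}\,D\Phi(X)\subset(0,1]\cup[\lambda_*,\infty)\qquad\text{for all }X\in\Fix .
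\end{equation}
Let $\Pi^-_X$ and $\Pi^+_X$ be the spectral projectors for these two parts. We call $X$ \emph{excitable} if $\Pi_X^+\BB\ne0$, and \emph{nested} if $\UU\subset F$ or $F\subset\UU$. Set
\[
g_{k,j}=\sum_{i=1}^{j-k}\rho\big(\sigma_i(R_k)\big),\qquad\text{with }g_{k,j}=0\text{ for }k\ge j .
\]

\begin{lemma}\label{lem:class}
Let $X\in\Fix$ be nested and not excitable. If $j=d=p$, assume also that $\eta_\infty>0$ and $Z\ne0$. Then $W=W^{k,*}$ and $\chi(X)=\tau g_{k,j}$, where $k=\min(\rank Z,r)$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the range of $\Pi_X^-$. By hypothesis it contains the range of $\BB$.

\emph{Step 1: the product is optimal.} Write $Z=Z'Q^\top$, where $Q$ has orthonormal columns and $Z'$ has full column rank. Then $Z'$ is a critical point at width $\rank Z$. If $W\ne W^{k,*}$, Lemma~\ref{lem:crit} gives a Hessian eigenvector $\zeta'$ at $Z'$ with eigenvalue $-\kappa<0$. By \eqref{eq:hess}, $\zeta=\zeta'Q^\top$ is such an eigenvector at $Z$.

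The vector $(\zeta,0)$ is a left eigenvector of $\LL$ with eigenvalue $\kappa>0$, so it is orthogonal to $\mathcal E$. Hence $0=\langle\zeta,\HH(G)Z\rangle=\langle dW(\zeta),G\rangle$ for every $G$. Thus $dW(\zeta)=0$, and \eqref{eq:hess} gives $\kappa\zeta_A=R\zeta_B$ and $\kappa\zeta_B=R^\top\zeta_A$. In particular $\col\zeta_A\perp\col A$, so both terms of $dW(\zeta)$ vanish: $\zeta_AB^\top=0$ and $\zeta_BA^\top=0$. Multiplying these by $R^\top$ and $R$ gives $\zeta_BB^\top=0$ and $\zeta_AA^\top=0$. Therefore $\zeta'Z'^\top=\zeta Z^\top=0$ and $\zeta'=0$, a contradiction.

If $\rank Z\ge j$, then $F\subset\UU\subset\ker H$ and $\chi=0=\tau g_{k,j}$. From now on $k=\rank Z<j$.

\emph{Step 2: a constraint on pairs of eigenvectors.} For $e,e'\in\R^d\times\R^p$ write $e\odot e'=e_Ae_B'^\top+e'_Ae_B^\top$. Then $e'^\top\HH(G)e=\langle G,e\odot e'\rangle$, and
\begin{equation}\label{eq:odot}
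\begin{aligned}
\langle e\odot e',w\odot z\rangle={}&(e_A\cdot w_A)(e'_B\cdot z_B)+(e_A\cdot z_A)(e'_B\cdot w_B)\\
&+(e'_A\cdot w_A)(e_B\cdot z_B)+(e'_A\cdot z_A)(e_B\cdot w_B).
\end{aligned}
\end{equation}
Let $e\in F$ and $e'\in F^\perp$ be unit eigenvectors of $H$ with eigenvalues $\varphi<\varphi'$. We claim that
\begin{equation}\label{eq:star}
e\odot e'\in\mathrm{span}\{w\odot z:\ Hw=\kappa w,\ z\in\UU\},\qquad\kappa=\frac{\varphi'-\varphi}{1+\eta_\infty\varphi}>0 .
\end{equation}
Complete $e$ to an orthonormal eigenbasis of $F$, and obtain $\xi'$ from $\xi$ by replacing the factor $e$ by $e'$. Differentiating the step shows that $(0,\xi')$ is an eigenvector of $\LL_0$ with eigenvalue $\kappa$, and that
\[
\langle\BB G,(0,\xi')\rangle=\frac{\langle G,e\odot e'\rangle}{1+\eta_\infty\varphi}.
\]
The operator $\LL_0$ is symmetric and block diagonal, with $Z$-block $\zeta\mapsto H\zeta$. The difference $\LL-\LL_0$ takes values in the range of $\BB$. So $\mathcal E$ is invariant under $\LL_0$, and hence under its eigenprojector $\Pi_\kappa$.

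Now let $G$ be orthogonal to the span in \eqref{eq:star}. The columns of $\HH(G)Z$ are then orthogonal to $\ker(H-\kappa I)$, so $\Pi_\kappa\BB G\in\mathcal E$ has zero $Z$-component. On such vectors $\LL=\LL_0$. As $\mathcal E$ contains no eigenvector of $\LL$ with positive eigenvalue, $\Pi_\kappa\BB G=0$. Thus $G\perp e\odot e'$, which proves \eqref{eq:star}.

\emph{Step 3: two consequences.} Let $\DD=(\col A\times\col B)^\perp$. Since $\rank W=\rank Z=k$, both $A$ and $B$ have rank $k$. Moreover $\UU\subset\DD^\perp\subset\ker H$. So the eigenvalues of $H$ on $\DD$ are $\pm\sigma_i(R_k)$ for $i\le r-k$, together with $d+p-2r$ zeros. Note that $JH=-HJ$. An eigenvector $e$ with nonzero eigenvalue has $e_A\ne0$ and $e_B\neq0$, so $e\odot e'=0$ forces $e'\parallel Je$. For pairs as in Step~2 we obtain:
\begin{enumerate}
\item[(i)] \emph{If $e,e'\in\DD$, then $e'\parallel Je$.} By \eqref{eq:odot}, $e\odot e'$ is orthogonal to $w\odot z$ for all $w$ and all $z\in\UU$. By \eqref{eq:star} it vanishes, and one of $\varphi,\varphi'$ is nonzero.
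\item[(ii)] \emph{If $e\perp\UU$, then $\varphi\ne0$.} Otherwise $\kappa=\varphi'$. For $z\in\ker H$ and $Hw=\kappa w$, we have $w\perp Je'$, and the blocks of $e,z$ are orthogonal to those of $e',w$. So \eqref{eq:odot} reduces to $\frac12(e\cdot z)(e'\cdot w)$. This is $0$ for $z\in\UU$ and $\frac12$ for $(w,z)=(e',e)$, contradicting \eqref{eq:star}.
\end{enumerate}

\emph{Step 4: the growth rate is maximal.} Write $F=\UU\oplus F'$ orthogonally. Then $F'$ is invariant under $H$ and has dimension $j-k\le r-k$. Let $\varphi'$ be the largest eigenvalue of $H$ on $F^\perp$, with unit eigenvector $e'$. If all eigenvalues on $F'$ are at least $\varphi'$, they are the $j-k$ largest on $\UU^\perp$, namely $\sigma_1(R_k),\dots,\sigma_{j-k}(R_k)$. Then \eqref{eq:chi} finishes the proof.

Suppose instead that $F'$ has an eigenvalue below $\varphi'$. Then $\varphi'>0$, since otherwise $F'$ would carry all $r-k$ positive eigenvalues and nothing else. By (ii), each eigenvector in $F'$ with eigenvalue below $\varphi'$ has a nonzero eigenvalue and so lies in $\DD$. By (i) it is parallel to $e:=Je'$. Thus $F'\subset\DD$, and $F'$ has the eigenvalue $-\varphi'$ once and $j-k-1$ positive eigenvalues.

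Apply (i) again with this $e$. Every eigenvector in $\DD\cap F^\perp$ with eigenvalue above $-\varphi'$ is parallel to $e'$. So $H$ has exactly $j-k$ positive eigenvalues on $\DD$, and no zero eigenvalue there. By Step~3 this forces $j=r=d=p$.

In that case $\eta_\infty>0$ and $k\ge1$ by hypothesis. Since $\dim\DD^\perp=2k$, there is a unit vector $e''\in\DD^\perp\cap\UU^\perp\subset F^\perp\cap\ker H$. For the pair $(e,e'')$ we have $\kappa=\varphi'/(1-\eta_\infty\varphi')>\varphi'$. The vectors $e$ and $Je$ have eigenvalues $\mp\varphi'$, so both are orthogonal to every $w$ and $z$ in \eqref{eq:star}. By \eqref{eq:odot} and \eqref{eq:star}, $e\odot e''=0$. Hence $e''\parallel Je=e'$, which is impossible.
\end{proof}

\subsection{Excitable fixed points are left quickly}

\begin{lemma}\label{lem:escape}
Every excitable $X_*\in\Fix$ has a neighborhood $\mathcal O$ such that
$\sum_{t\le\bar t}\PP(X_t\in\mathcal O\cap\XX)=o(\bar t)$.
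\end{lemma}

\begin{proof}
\emph{Step 1: invariant cones.} Fix $1<\lambda_1<\lambda_2<\lambda_*$. For $Y\in\Fix$ let $L_Y=D\Phi(Y)$ and
\[
|w|_Y^-=\sum_{i\ge0}\lambda_1^{-i}|L_Y^i\Pi_Y^-w|,\qquad|w|_Y^+=\sum_{i\ge0}\lambda_2^{i}|L_Y^{-i}\Pi_Y^+w| .
\]
By \eqref{eq:gap}, compactness of $\Fix$ and Cauchy's formula, the projectors are continuous in $Y$ and the series converge uniformly. These seminorms are thus continuous in $Y$, and their sum is uniformly equivalent to $|w|$. They satisfy $|L_Yw|_Y^-\le\lambda_1|w|^-_Y$ and $|L_Yw|^+_Y\ge\lambda_2|w|^+_Y$. Given $\Theta>0$, let $\mathcal C_Y=\{w:|w|_Y^-\le\Theta|w|_Y^+\}$. Since $\lambda_1<\lambda_2$, there is $\gamma_1>0$ such that, for $Y,Y'\in\Fix$,
\begin{equation}\label{eq:cone}
w\in\mathcal C_Y,\quad|w'-L_Yw|\le\gamma_1|w|,\quad|Y'-Y|\le\gamma_1\quad\Longrightarrow\quad w'\in\mathcal C_{Y'},\quad|w'|_{Y'}^+\ge\lambda_1|w|_Y^+ .
\end{equation}

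\emph{Step 2: two copies.} Condition on the past, with $X_t\in\mathcal O\cap\XX$. Run two copies that use independent batches at step $t$, with noises $N$ and $N'$, and common batches afterwards. Let $w_i$ be their difference at time $t+1+im$.

Recall that $\Pi^+_{X_*}\BB\neq0$. We use \eqref{eq:cov}, the bound $\E\|N\|^4\le C/b^2$, and the Paley--Zygmund and Markov inequalities. They give $c_0>0$ such that, with probability at least $c_0$,
\begin{equation}\label{eq:kick}
|\Pi_{X_*}^+\BB(N-N')|\ge c_0/\sqrt b,\qquad\|N\|+\|N'\|\le1/(c_0\sqrt b).
\end{equation}
We have $\partial_G^2\psi_\eta=O(\eta)$ and $\eta/\sqrt b\to0$. So on this event $w_0=\eta(\BB+O(|X_t-X_*|)+o(1))(N-N')$. For small $\mathcal O$ and large $\delta$ it follows that
\[
|w_0|^+_{X_*}\ge c\eta/\sqrt b\ge c\theta,\qquad|w_0|\le C\eta/\sqrt b=o(1).
\]
We fix $\Theta$ so that these bounds imply $w_0\in\mathcal C_{X_*}$. This choice is unaffected by shrinking $\mathcal O$.

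\emph{Step 3: one copy leaves the neighborhood of $\Fix$.} Let $\gamma>0$ be small, let $\mathcal O$ have radius less than $\gamma$, and let $n=\lceil C_1\log(1/\theta)\rceil=o(\delta)$ with $C_1$ large. With conditional probability at least $2c_0/3$, the event \eqref{eq:kick} holds and $\mathrm{err}_{t+1+im}\le u_\delta$ for all $i\le n$. On this event, suppose that both copies are within $\gamma$ of $\Fix$ at all times $t+1+im$ with $i\le n$.

Let $Y_0=X_*$, and for $i\ge1$ let $Y_i$ be a fixed point nearest to the first copy. By Lemma~\ref{lem:block} each copy moves by at most $C\gamma$ per block, so
\[
|Y_{i+1}-Y_i|+|w_{i+1}-w_i|\le C\gamma .
\]
By the same lemma and the mean value inequality, there is $\gamma_2>0$, independent of small $\gamma$, such that $|w_i|\le\gamma_2$ implies $|w_{i+1}-L_{Y_i}w_i|\le\gamma_1|w_i|$.

Assume that $w_i\in\mathcal C_{Y_i}$ and $|w_i|\le\gamma_2$, as holds for $i=0$. Using \eqref{eq:cone} with $Y'=Y=Y_i$ gives $(\lambda_1-1)|w_i|^+_{Y_i}\le|w_{i+1}-w_i|_{Y_i}^+$. Hence $|w_i|\le C\gamma$, and $|w_{i+1}|\le C\gamma\le\gamma_2$ for small $\gamma$. Using \eqref{eq:cone} with $Y'=Y_{i+1}$ gives $w_{i+1}\in\mathcal C_{Y_{i+1}}$ and $|w_{i+1}|^+_{Y_{i+1}}\ge\lambda_1|w_i|^+_{Y_i}$. By induction $c\theta\lambda_1^n\le C\gamma_2$, which is false for $C_1$ large.

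\emph{Step 4: counting.} The two copies have the same law. So each has conditional probability at least $c_0/3$ of being at distance $\ge\gamma$ from $\Fix$ at one of these times. Therefore
\[
\frac{c_0}3\,\PP(X_t\in\mathcal O\cap\XX)\le\PP(\Omega^c)+\sum_{i\le n}\PP\big(\Omega,\ \mathrm{dist}(X_{t+1+im},\Fix)\ge\gamma\big).
\]
For $t\le\bar t$ all the times involved are at most $2\bar t$. Summing over $t$ and using (P2) bounds the right side by $o(\bar t)+(n+1)C_\gamma m$. This is $o(\bar t)$, because $n=o(\delta)$ and $m\le C/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sv}}

\emph{Step 1: nestedness.} Let $\mathcal A_t(\varepsilon)$ be the event that $\|\Gamma\|\le1/\varepsilon$ and $\sigma_i(Z_t\Gamma)\ge\varepsilon\sigma_i(Z_t)$ for all $i\le j$. If $V_i$ collects the top $i$ right singular vectors of $Z_t$, then $\sigma_i(Z_t\Gamma)\ge\sigma_i(Z_t)\sigma_i(V_i^\top\Gamma)$. Given the batches, $V_i^\top\Gamma$ is standard Gaussian. So $\PP(\mathcal A_t(\varepsilon))\to1$ as $\varepsilon\to0$, uniformly in $t$ and $\delta$. On this event
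\begin{equation}\label{eq:vol}
\varepsilon^j\prod_{i\le j}\sigma_i(Z_t)\le\mathrm{vol}_t\le\varepsilon^{-j}\prod_{i\le j}\sigma_i(Z_t).
\end{equation}
Let $\mathcal Y_\varepsilon$ be the set of $(Z,\xi)\in\XX$ for which some $\Gamma'\in\R^{h\times j}$ satisfies $\|\Gamma'\|\le1/\varepsilon$, $\col(Z\Gamma')\subset F(\xi)$, and $\sigma_i(Z\Gamma')\ge\varepsilon\sigma_i(Z)$ for $i\le j$. This set is compact and contains $X_t$ on $\Omega\cap\mathcal A_t(\varepsilon)$. Its fixed points are nested, since $\rank(Z\Gamma')=\min(j,\rank Z)$.

\emph{Step 2: the origin when $j=d=p$.} Here $m=1$. The top eigenvalue of $\Lambda_\emptyset$ is simple, and its unit eigenvector $\xi^+$ represents $\col\binom UV$. The rank hypothesis gives $\xi_0\cdot\xi^+\ne0$ almost surely. Take a small closed neighborhood of $\{\pm\xi^+\}$ that the power iteration maps into its interior. On $\Omega$, $\xi_t$ enters it after a number of steps that is bounded in probability. It stays there as long as $\|Z_t\|\le\gamma'$, for a small constant $\gamma'$.

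The origin is an isolated critical point, because $\HH(\Sigma_{xy})$ is invertible. So at the first time with $\|Z_t\|>\gamma'$, the gradient is bounded below and the next step lowers $f$ by a constant. By (P1), $f\le f(0)-c$ from then on. Hence $\{(0,\xi)\in\Fix:\xi\ne\pm\xi^+\}$ has a neighborhood that is visited $o_P(\bar t)$ times. At $(0,\pm\xi^+)$ we have $\chi=\tau g_{0,j}$.

\emph{Step 3: where the time is spent.} For $\gamma>0$, let $\mathcal G_\gamma$ be the relatively open set of states in $\XX$ such that
\[
\|W-W^{k,*}\|<\gamma\quad\text{and}\quad|\chi-\tau g_{k,j}|<\gamma\qquad\text{for some }k\le K .
\]
By Lemma~\ref{lem:class}, each point of the compact set $(\Fix\cap\mathcal Y_\varepsilon)\setminus\mathcal G_\gamma$ is excitable or is covered by Step~2. Cover this set by finitely many of the open neighborhoods from Lemma~\ref{lem:escape} and Step~2. The rest of $\mathcal Y_\varepsilon\setminus\mathcal G_\gamma$ is compact and disjoint from $\Fix$, so (P2) applies to it. Letting $\delta\to\infty$ and then $\varepsilon\to0$, we obtain
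\begin{equation}\label{eq:occ}
\E\,\#\{t\le\bar t:X_t\notin\mathcal G_\gamma\}=o(\bar t)\qquad\text{for every }\gamma>0 .
\end{equation}

\emph{Step 4: growth of volumes.} The values $\ell_k=\ell(W^{k,*})$ are strictly decreasing. For $1\le k\le K$, let $\hat T_k$ be the first rescaled time $\eta t/\delta$ at which $f(Z_t)<(\ell_{k-1}+\ell_k)/2$, capped at $\bar s$. Put $\hat T_0=0$ and $\hat T_{K+1}=\bar s$. By (P1), if $\eta t/\delta\in(\hat T_k,\hat T_{k+1})$ and $X_t\in\mathcal G_\gamma$ with $\gamma$ small, the index in the definition of $\mathcal G_\gamma$ is $k$.

On $\Omega$, Lemma~\ref{lem:block} gives $\log\mathrm{vol}_{t+m}-\log\mathrm{vol}_t=\chi(X_t)+o(1)$, and a single step changes $\log\mathrm{vol}$ by $O(\eta)$. Summing over $t<t'$ and dividing by $m$,
\[
\log\mathrm{vol}_{t'}=\log\mathrm{vol}_0+\frac1m\sum_{t<t'}\chi(X_t)+o(\delta)\qquad\text{for }t'\le\bar t .
\]
We have $\delta^{-1}\log\mathrm{vol}_0\to-j$ and $m\eta\to\tau$. So \eqref{eq:occ} gives, uniformly in $s\le\bar s$ and for every $j\le K$,
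\begin{equation}\label{eq:v}
\frac1\delta\log\mathrm{vol}_{\lfloor s\delta/\eta\rfloor}=-j+\sum_{k<j}g_{k,j}\,\big|[0,s]\cap[\hat T_k,\hat T_{k+1}]\big|+o_P(1).
\end{equation}

\emph{Step 5: the transition times.} Summing the first $j$ equations in \eqref{eq:T} gives $\sum_{k<j}g_{k,j}(T_{k+1}-T_k)=j$. Assume inductively that $\hat T_k\to T_k$ in probability for $k<j$. Then \eqref{eq:v} at $s=\bar s$ reads
\[
\delta^{-1}\log\mathrm{vol}_{\bar t}=g_{j-1,j}(\hat T_j-T_j)+o_P(1),\qquad g_{j-1,j}>0 .
\]
The left side is at most $o_P(1)$, since $Z_{\bar t}\in\KK$ on $\Omega$. So $\hat T_j<\bar s$ with probability tending to one. By (P1), $f(Z_{\bar t})\le\ell_{j-1}-c$ on that event. Thus $W^{(\bar t)}$ is at a fixed distance from the matrices of rank less than $j$, which gives $\sigma_j(Z_{\bar t})\ge c$. By \eqref{eq:vol} the left side is $o_P(1)$, and hence $\hat T_j\to T_j$. Corollary~\ref{cor:sv} follows from \eqref{eq:vol} by subtracting \eqref{eq:v} for $j-1$ from \eqref{eq:v} for $j$.

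\emph{Step 6: uniform convergence.} Fix a small $\gamma>0$. Choose two intervals of positive length, compactly contained in $(T_k,\min(T_{k+1},\bar s))$, one on each side of $I$ and at positive distance from it. By \eqref{eq:occ}, with probability tending to one, they contain the rescaled times of steps $t_-$ and $t_+$ with $\|W^{(t_\pm)}-W^{k,*}\|<\gamma$. By (P1), $|f(Z_t)-\ell_k|\le C\gamma$ throughout $[t_-,t_+]$.

Away from the critical points, $\Phi$ lowers $f$ by a fixed amount. So $Z_t$ is within $\gamma'$ of them for $t_-\le t\le t_+-m$, where $\gamma'\to0$ as $\gamma\to0$. On this range $W^{(t)}$ is within $C\gamma'$ of the finite set $\{W_S\}$ and moves by $O(\gamma')+o(1)$ per step. It therefore stays within $C\gamma'$ of $W^{k,*}$. This proves \eqref{eq:conv}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

\emph{Part (a).} Suppose that $W=W^{(t)}$ lies in a small fixed ball around $W^{k,*}\ne0$, so that $\|G\|\le\bar g$ and \eqref{eq:cov} hold. We have
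$W^{(t+1)}-W=\eta GBB^\top+\eta AA^\top G+\eta^2GBA^\top G$.
Taking the inner product with $G$ and using $\eta\bar g\le\frac12$ gives
\[
\bar g\,\|W^{(t+1)}-W\|\ge\tfrac\eta2\big(\|GB\|^2+\|A^\top G\|^2\big).
\]
One of $A,B$ has squared operator norm at least $\|W\|_{\rm op}$. So there is a unit rank-one matrix $Q$, determined by the past, with $\|GB\|^2+\|A^\top G\|^2\ge\|W\|_{\rm op}\langle G,Q\rangle^2$. We choose its sign so that $\langle R,Q\rangle\ge0$.

The variable $\langle N,Q\rangle$ is an average of $b$ independent bounded centered terms of variance at least $\nu$. A sum $S_n$ of $n$ such terms has $\E S_n^4\le Cn^2$, hence $\E S_n^+=\frac12\E|S_n|\ge2c_2\sqrt n$ for some $c_2>0$. By Paley--Zygmund, $\PP(S_n\ge c_2\sqrt n)\ge p_0>0$ for all $n$. Split the batch into $q=\min(b,\lfloor c_3\log\delta\rfloor)$ groups of size at least $b/(2q)$, with $c_3$ so small that $p_0^q\ge\delta^{-1/2}$. With conditional probability at least $\delta^{-1/2}$, all groups deviate in this way. Then $\langle N,Q\rangle\ge c_2\sqrt{q/(2b)}$, which is bounded below because $b\le c\log\delta$.

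So, while $W^{(t)}$ is in the ball, each step moves it by at least some $c_4>0$ with conditional probability at least $\delta^{-1/2}$. The interval $I$ contains order $\delta$ steps. The probability of staying in the ball and within $c_4/3$ of $W^{k,*}$ throughout $I$ therefore tends to $0$.

\emph{Part (b).} Put $\epsilon_\delta=e^{-c\delta/3}$. By \eqref{eq:pin}, with probability tending to one, $\|\hat\Sigma_t-\Sigma\|\le\epsilon_\delta$ for all $t\le2T_1\delta/\eta$. This is trivial for exact gradients. Let $e=\binom uv/\sqrt2$, and write $Z_t=ez_t^\top+Y_t$ with $e^\top Y_t=0$. By hypothesis $z_0\ne0$.

Exact gradient descent preserves the subspace $\{Y=0\}$. On it $W=a^2uv^\top$ with $a=|z|/\sqrt2$, and
\begin{equation}\label{eq:scalar}
a\mapsto a\big(1+\eta(\sigma_1-\lambda a^2)\big),
\end{equation}
which is the scalar recursion of \citet{gidel}. Since $\eta\sigma_1\le\frac12$, this map is increasing on $[0,\sqrt{\sigma_1/\lambda}]$, and its positive orbits there increase to $\sqrt{\sigma_1/\lambda}$.

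Near the origin the exact step has derivative $I+\eta\HH(\Sigma_{xy})+O(\|Z\|^2)$. With $\sigma_2=\sigma_2(\Sigma_{xy})<\sigma_1$, this gives
\begin{align*}
\|Y_{t+1}\|&\le(1+\eta\sigma_2+C\|Z_t\|^2)\|Y_t\|+C\epsilon_\delta\|Z_t\|,\\
z_{t+1}&=(1+\eta\sigma_1)z_t+O\big((\|Z_t\|^2+\epsilon_\delta)\|Z_t\|\big).
\end{align*}
Let $\varepsilon<T_1/2$ and $t_1=\lfloor(T_1-\varepsilon)\delta/\eta\rfloor$, and recall that $T_1=1/\rho(\sigma_1)$. By induction on $t\le t_1$, we have $\|Z_t\|=o(1)$ and, for a constant $q<1$,
\[
\|Y_t\|\le C(q^t+\epsilon_\delta)|z_t|,\qquad|z_t|=e^{-\delta+o(\delta)}(1+\eta\sigma_1)^t .
\]
Thus $|z_{t_1}|=e^{-\varepsilon\rho(\sigma_1)\delta+o(\delta)}$ and $\|Y_{t_1}\|\le e^{-c'\delta}$, where $c'>0$ does not depend on $\varepsilon$.

Compare the next $2\varepsilon\delta/\eta$ iterates with the exact orbit started at $ez_{t_1}^\top$, which is bounded. By the discrete Gr\"onwall inequality, their distance is at most $Ce^{C\varepsilon\delta}(e^{-c'\delta}+\epsilon_\delta)$. This tends to $0$ if $\varepsilon$ is small. By \eqref{eq:scalar}, the exact orbit reaches any given neighborhood of its limit after $(\varepsilon+o(1))\delta/\eta$ steps. Hence $W^{(\lfloor s\delta/\eta\rfloor)}\to(\sigma_1/\lambda)uv^\top$ for $s\in(T_1,T_1+\varepsilon)$. Finally $Mv=(\sigma_1^2/\lambda)v$ with $\sigma_1^2/\lambda<\mu_1$. So this limit is $W_{\{i\}}$ for some $i\ne1$, and it differs from $W^{1,*}$. \qed

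\end{document}
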